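# A SIMPLICIAL BRANCH AND BOUND METHOD WITH A SHARP SMOOTHED COMPLEXITY BOUND FOR CONCAVE MINIMIZATION IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

## Introduction

Let $n\ge2$, let $D\subset\mathbb R^n$ be nonempty, compact and convex, and let $f$ be concave on an open convex set $A\supset D$. We study the problem of determining

$$f^*=\min_{x\in D}f(x).\qquad(\text{Problem P})$$

A point $x\in D$ with $f(x)\le f^*+\varepsilon$ is called an $\varepsilon$-solution. Neither $f$ nor $D$ is assumed to be smooth.

Horst ([1], [2]) reduced Problem P to a sequence of subproblems with linear objectives by bisecting an enclosing simplex. The theorem of [1] says that the lower bounds tend to $f^*$ and that some accumulation point of the iterates is a solution. It gives no rate.

We keep Horst's lower bounds but replace his partitions by coverings with simplices adapted to the boundary of $D$. Suppose that the objective is $f(x)+c^Tx$, with $c$ uniformly distributed in the ball of radius $\sigma$ about the origin. We prove that an $\varepsilon$-solution of this problem is found and certified with an expected number of at most

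$$C\Big[(R/r)^n+(1+\lambda/\sigma)^{(n-1)/2}\log(2+\sigma R/\varepsilon)\Big]$$

function evaluations and convex subproblems with linear objectives. Here $f$ is evaluated in an $r$-neighbourhood of $D$, $R$ is the diameter of this neighbourhood, and $\lambda$ is a Lipschitz constant of $f$ on it. The constant $C$ depends only on $n$, but it is large. Subproblems are assumed to be solved exactly.

If $D$ is the unit ball, $r=1$ and $\varepsilon\le\sigma\le\lambda/256$, we show that no method using local information on $f$ can improve this bound by more than a factor depending on $n$. We also show that a change of algorithm is necessary. In a planar example, Horst's algorithm needs at least a constant times $\varepsilon^{-1/2}$ steps for almost every $c$.

Later work on the simplicial algorithm established the optimality of all accumulation points (see [3]) and convergence under other subdivision rules ([4], [5]). Polytope approximation [6] yields an $\varepsilon$-solution with $O(\varepsilon^{-(n-1)/2})$ evaluations. The analysis of the cluster problem ([7], [8]) bounds the number of cells near a minimizer, under hypotheses on the growth of the objective and on the convergence order of the lower bounds. We make no such hypotheses; for nonsmooth $f$, Horst's bounds are in general only of first order. Smoothed analysis is due to Spielman and Teng [9]. Kelner and Nikolova [10] applied it to low-rank quasi-concave minimization over polytopes by counting the vertices of a projection. We know of no earlier smoothed bound that is logarithmic in $1/\varepsilon$ for general $f$ and $D$, or of a matching lower bound.

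Our coverings are modelled on the hierarchies of Macbeath regions developed for approximate membership queries ([11], [12]). Coverings by cones have been used in concave minimization before [13]. The new points are the use of Macbeath regions for pruning and the estimate of how many of them survive.

The next two sections collect the geometric tools. The algorithm follows, and the last section states and proves the theorem.

## Simplex-coverings and affine subfunctions

Let $|\cdot|$ be the Euclidean norm, $B$ its closed unit ball, and $W=\{x:\sum_i|x_i|\le1\}\subset B$. The letter $C$ denotes positive constants depending only on $n$. Fix $r>0$ with $D+rW\subset A$, and put

$$\delta_k=2^{-k}r,\qquad K_k=D+\delta_kW,\qquad R=\operatorname{diam}K_0 .$$

Being concave on $A$, the function $f$ has a finite Lipschitz constant $\lambda$ on $K_0$.

**Definition 1:**

For a convex body $K$ and $x\in\operatorname{int}K$, let $M(x)=(K-x)\cap(x-K)$. The set $x+M(x)$ is the Macbeath region of $x$. For $K=K_k$ we write $M_k(x)$.

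The set $M(x)$ is a convex body symmetric about the origin. The next two lemmas are standard; compare [11] for the first and [14] for the second.

**Lemma 1:**

Let $0\le s<1$ and $z\in x+sM(x)$. Then

a) $(1-s)M(x)\subset M(z)\subset(1+s)M(x)$;

b) $(1-s)H(x)\le H(z)\le(1+s)H(x)$ for every concave $H:K\to[0,\infty)$.

**Proof:**

Write $z=x+sp$ with $x\pm p\in K$. We have

$$z\pm(1-s)b=s(x+p)+(1-s)(x\pm b),\qquad x\pm\frac b{1+s}=\frac{z\pm b}{1+s}+\frac{s(x-p)}{1+s}.$$

For a), take $b\in M(x)$ in the first identity and $b\in M(z)$ in the second. For b), take $b=0$ in both. ∎

**Lemma 2:**

By maximizing $n$ linear functions over $M(x)$ one obtains an invertible matrix $T$ with $TW\subset M(x)\subset2^nTW$.

**Proof:**

For $i=1,\dots,n$, choose $u_i\ne0$ orthogonal to $a_1,\dots,a_{i-1}$ and let $a_i$ maximize $u_i^Ta$ over $M(x)$. Since $u_i^Ta_i>0$, the matrix $T=(a_1,\dots,a_n)$ is invertible. Clearly $TW\subset M(x)$.

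If $b=\sum_jt_ja_j\in M(x)$, then $u_i^Tb=\sum_{j\ge i}t_ju_i^Ta_j$. All of $|u_i^Tb|$ and $|u_i^Ta_j|$ are at most $u_i^Ta_i$. Hence $|t_i|\le1+\sum_{j>i}|t_j|$, which gives $\sum_j|t_j|\le2^n-1$. ∎

Put

$$\gamma=\frac{2^{-n}}{4n},\qquad\alpha=\frac\gamma6,\qquad\Delta=\Big\{y:\ y_i\ge-\frac1{4n}\ (i=1,\dots,n),\ \sum_iy_i\le\frac1{4n}\Big\}.$$

The simplex $\Delta$ satisfies $\frac1{4n}W\subset\Delta\subset\frac12W$. Fix a partition of $\Delta$ into simplices $\Delta_1,\dots,\Delta_\nu$ with $\Delta_j-\Delta_j\subset\frac\gamma{16}W$, for instance by repeated longest-edge bisection. The number $\nu$ depends only on $n$.

**Definition 2:**

For $x\in D$, let $T$ be obtained from Lemma 2 for $M_k(x)$. We call $S_k(x)=x+T\Delta$ a *simplex of level $k$ with centre $x$*. The sets $x+T\Delta_j$ are its *pieces*. A polytope $P$ is *$k$-small* if $P-P\subset\frac\gamma4M_k(y)$ for all $y\in P\cap D$.

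By Lemma 2,

$$x+\gamma M_k(x)\subset S_k(x)\subset x+\tfrac12M_k(x)\subset K_k.\tag{1}$$

**Lemma 3:**

Let $x\in D$.

a) The pieces of $S_k(x)$ are $(k+1)$-small.

b) If $P$ is $k$-small, $y\in P\cap D$ and $P\not\subset S_k(x)$, then $x+\alpha M_k(x)$ and $y+\alpha M_k(y)$ are disjoint.

**Proof:**

a) Let $P$ be a piece and $y\in P\cap D$. By (1) and Lemma 1, $M_k(x)\subset2M_k(y)$. Since $\frac12(y+K_k)\subset K_{k+1}$, we also have $M_k(y)\subset2M_{k+1}(y)$. Thus $P-P\subset\frac\gamma{16}M_k(x)\subset\frac\gamma4M_{k+1}(y)$.

b) Suppose the two sets have a common point. Two applications of Lemma 1 give $M_k(y)\subset\frac{1+\alpha}{1-\alpha}M_k(x)\subset2M_k(x)$. Hence $y-x\in3\alpha M_k(x)$, and

$$P\subset y+\tfrac\gamma4M_k(y)\subset x+\big(3\alpha+\tfrac\gamma2\big)M_k(x)=x+\gamma M_k(x)\subset S_k(x),$$

a contradiction. ∎

As in [1], let $L^S$ be the affine function that agrees with $f$ at the vertices of a simplex $S$. By concavity, $L^S\le f$ on $S$. Put $\beta(S)=\min_{D\cap S}L^S$. The next lemma shows that if a simplex of level $k$ has a low bound, then $f$ is low on all of it.

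**Lemma 4:**

If $S=S_k(x)$ and $z\in S$, then

$$f(z)-f^*+\lambda\delta_k\le3\big(\beta(S)-f^*+\lambda\delta_k\big).$$

**Proof:**

Every point of $K_k$ is within distance $\delta_k$ of $D$. So $H=f-f^*+\lambda\delta_k$ is nonnegative and concave on $K_k$. By (1) and Lemma 1, $\frac12H(x)\le H\le\frac32H(x)$ on $S$. The number $\beta(S)-f^*+\lambda\delta_k$ is a convex combination of the values of $H$ at the vertices of $S$, so it is at least $\frac12H(x)$. ∎

## Two volume estimates

The proof of the first estimate uses the gradient of the logarithmic Laplace transform as a change of variables, a device taken from Klartag [15].

**Lemma 5:**

Let $\Gamma\subset\mathbb R^n$ be a convex body, $u:\Gamma\to\mathbb R$ continuous and $\eta>0$. For $y\in\mathbb R^n$ put

$$m(y)=\operatorname{vol}\Big\{c\in\Gamma:\ u(c)+c^Ty\le\min_{b\in\Gamma}\big(u(b)+b^Ty\big)+\eta\Big\}.$$

Then $\int_{\mathbb R^n}m(y)^2\,dy\le e^2(2\pi e\eta)^n\operatorname{vol}\Gamma$.

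**Proof:**

Dividing $u$ and $y$ by $\eta$, we may assume $\eta=1$. Let $\Phi(y)=\int_\Gamma e^{-u(c)-c^Ty}\,dc$. Let $V(y)$ be the covariance matrix of the probability density $g_y(c)=e^{-u(c)-c^Ty}/\Phi(y)$ on $\Gamma$.

The gradient of $\log\Phi$ is minus the mean of $g_y$, so it lies in $-\Gamma$. The Hessian of $\log\Phi$ is $V(y)$, which is positive definite. The gradient is therefore injective, and a change of variables gives

$$\int_{\mathbb R^n}\det V(y)\,dy\le\operatorname{vol}\Gamma .$$

On a set of volume $m(y)$, the density $g_y$ is at least $e^{-1}\max g_y$. Thus $g_y\le e/m(y)$, and the entropy $-\int g_y\log g_y$ is at least $\log(m(y)/e)$. The normal distribution has the largest entropy for a given covariance, so this entropy is at most $\frac12\log\big((2\pi e)^n\det V(y)\big)$. Hence $m(y)^2\le e^2(2\pi e)^n\det V(y)$, and integration finishes the proof. ∎

For a convex body $K$, a point $z\in\operatorname{int}K$ and $t>0$, define

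$$d(z)=\max\{s:z+sW\subset K\},\qquad w(z)=\frac1{\operatorname{vol}M(z)},\qquad Y_t=\{z:t\le d(z)<2t\}.$$

**Lemma 6:**

a) $\operatorname{vol}\big(Y_t\cap(y+\rho B)\big)\le Ct\rho^{n-1}$ for all $y\in\mathbb R^n$ and $\rho>0$;

b) $\int_{Y_t}w^2\le Ct^{-n}$.

**Proof:**

a) If $z\in Y_t$, then $z+2tb\notin K$ for one of the $2n$ vertices $b$ of $W$. For fixed $b$, the set of such $z\in K$ meets every line parallel to $b$ in an interval of length at most $2t$. Fubini's theorem gives the bound $2n\cdot2t\,(2\rho)^{n-1}$.

b) Apply Lemma 5 with $\Gamma=[-1/t,1/t]^n$, $\eta=1$ and $u(q)=\max_{x\in K}q^Tx$. For $z\in Y_t$ we have $u(q)-q^Tz\ge t\max_i|q_i|$, with equality at $q=0$. So the polar body

$$Q=\{q:u(q)-q^Tz\le1\}$$

of $K-z$ lies in $\Gamma$, and $\operatorname{vol}Q=m(-z)$.

Choose $q_1,\dots,q_n\in Q$ maximizing $J=|\det(q_1,\dots,q_n)|$. Then $\operatorname{vol}Q\ge J/n!$. By Cramer's rule, every $q\in Q$ has coordinates in $[-1,1]$ in this basis. Consequently $\sum_i|q_i^Tb|\le1$ implies $|q^Tb|\le1$ for all $q\in Q$, that is, $\pm b\in K-z$. Thus $\operatorname{vol}M(z)\ge2^n/(n!\,J)$.

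It follows that $w(z)\le Cm(-z)$ on $Y_t$, and Lemma 5 gives the assertion. ∎

## Description of the algorithm

The input is $f$, $D$, $r$ and a tolerance $\varepsilon\ge0$. The algorithm uses neither $\lambda$ nor $\sigma$, and $A$ need not contain a simplex enclosing $D$.

**Step 0:**

0.1.: Find the smallest axis-parallel box containing $D$ by optimizing the coordinates over $D$.

0.2.: Cover the box by a grid of cubes of side $\gamma r/(8n)$. Let $\mathcal P_1$ be the list of these cubes.

0.3.: Set $\beta_0=-\infty$ and $\mu_0=+\infty$.

**Step k (k = 1, 2, …):**

k.1.: Start with $\mathcal S_k=\emptyset$ and treat the members $P$ of $\mathcal P_k$ one after another. Skip $P$ if it misses $D$ or is contained in a simplex already in $\mathcal S_k$. Otherwise choose $y\in P\cap D$ and add $S_k(y)$ to $\mathcal S_k$.

k.2.: For each $S\in\mathcal S_k$, compute $L^S$ and $\beta(S)$.

k.3.: Choose $S^k\in\mathcal S_k$ with the least bound, and let $x^k$ minimize $L^{S^k}$ over $D\cap S^k$. Set

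$$\beta_k=\max\{\beta_{k-1},\beta(S^k)\},\qquad\mu_k=\min\{\mu_{k-1},f(x^k)\}.$$

k.4.: If $\mu_k-\beta_k\le\varepsilon$, stop and return the best of $x^1,\dots,x^k$.

k.5.: Retain the simplices $S\in\mathcal S_k$ with $\beta(S)\le\mu_k$. Let $\mathcal P_{k+1}$ be the list of their pieces, and go to step $k+1$.

The initial cubes are $1$-small because $\delta_1W\subset M_1(y)$ for $y\in D$. By Lemma 3a), all members of $\mathcal P_k$ are $k$-small. By (1), every member of $\mathcal P_k$ that meets $D$ is therefore contained in a simplex of $\mathcal S_k$ at the end of k.1.

Let $N(f,\varepsilon)$ be the total number of evaluations of $f$ and of subproblems solved. We count the feasibility problems in k.1 and the problems of Lemma 2 as well as those in 0.1 and k.2. All are convex programs with linear objectives, and they are linear programs if $D$ is a polytope. Since $|\mathcal P_1|\le C(R/r)^n$, $|\mathcal S_1|\le|\mathcal P_1|$ and $|\mathcal P_{k+1}|\le\nu|\mathcal S_k|$, we have

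$$N(f,\varepsilon)\le C\Big[(R/r)^n+\sum_{k\ge2}|\mathcal S_k|\Big],\tag{2}$$

where the sum runs over the steps carried out. The remaining work, including the inclusion tests in k.1, takes at most $CN(f,\varepsilon)^2$ arithmetic operations.

## Main properties of the algorithm

Write $f_c(x)=f(x)+c^Tx$ and $v(c)=\min_Df_c$. Parts a) to c) below correspond to the theorem of [1]; the improvement lies in d) to f). The upper bounds hold for all choices left open in the algorithm. They are proved for a measurable majorant of $N(f_c,\varepsilon)$ that does not depend on these choices.

**Theorem**

Let $n\ge2$, and let $f$, $D$, $r$, $R$, $\lambda$ be as above.

a) In every step $k\ge1$,
$$\beta_{k-1}\le\beta_k\le f^*\le\mu_k\le\mu_{k-1},\qquad\mu_k-\beta_k\le f(x^k)-\beta_k\le2\lambda r\,2^{-k}.$$

b) The algorithm stops if $\varepsilon>0$. Whenever it stops, it returns an $\varepsilon$-solution.

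c) If it does not stop, every accumulation point of $\{x^k\}$ solves Problem P. The part of $D$ covered by the simplices retained in step $k$ contains all solutions and converges to the solution set in the Hausdorff metric.

d) Let $\sigma,\varepsilon>0$. If $c$ is uniformly distributed in $\sigma B$, or normally distributed with mean $0$ and covariance $\sigma^2I$, then
$$\mathbb E\,N(f_c,\varepsilon)\le C\Big[(R/r)^n+(1+\lambda/\sigma)^{(n-1)/2}\log(2+\sigma R/\varepsilon)\Big].$$

e) For almost every $c\in\mathbb R^n$,
$$N(f_c,\varepsilon)=O\big(\log(1/\varepsilon)\,(\log\log(1/\varepsilon))^2\big)\qquad(\varepsilon\to0).$$
Moreover, $f_c$ has a unique minimizer $\bar x$ on $D$, and the iterates for $f_c$ satisfy $|x^k-\bar x|=O(2^{-k/2})$. The constants here may depend on the instance and on $c$.

f) Let $D=B$ and $0<\varepsilon\le\sigma\le\lambda/256$. Consider a deterministic or randomized method that knows $D,c,\lambda,\sigma,\varepsilon$ and learns about $f$ only by queries at points. The answer at a point may depend only on the germ of $f$ there, and the returned point counts as a query. Suppose that for every $c\in\sigma B$ and every concave $f:\mathbb R^n\to\mathbb R$ that is $\lambda$-Lipschitz on $2B$, the method returns an $\varepsilon$-solution for $f_c$ with probability at least $2/3$. Then, for $f(x)=-\frac\lambda4|x|^2$ and every $c$ with $0<|c|\le\sigma$, its expected number of queries is at least
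$$C^{-1}(\lambda/\sigma)^{(n-1)/2}\log(2+\sigma/\varepsilon).$$

For $D=B$ and $r=1$ we have $K_0\subset2B$ and $R=4$. So in the range of f), the bound d) for the uniform distribution is sharp in $\lambda$, $\sigma$ and $\varepsilon$ simultaneously.

**Proof of a), b), c):**

Let $\bar x$ be a solution. It lies in a member of $\mathcal P_1$. If it lies in a member of $\mathcal P_k$, then it lies in some $S\in\mathcal S_k$, and $\beta(S)\le L^S(\bar x)\le f^*\le\mu_k$. Thus $S$ is retained if the algorithm continues, and $\bar x$ lies in a member of $\mathcal P_{k+1}$. By induction no solution is lost, and $\beta(S^k)\le f^*$ in every step. This gives the first chain of inequalities in a).

Put $s=\beta(S^k)-f^*+\lambda\delta_k\le\lambda\delta_k$. Lemma 4 yields $f(x^k)-\beta(S^k)\le2s\le2\lambda\delta_k$. This completes a), and b) follows.

A retained simplex satisfies $\beta(S)\le\mu_k\le f^*+2\lambda\delta_k$. By Lemma 4,

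$$f\le f^*+8\lambda\delta_k\quad\text{on every simplex retained in step }k.\tag{3}$$

Since $D$ is compact and $f$ is continuous, a) and (3) imply c).

**Proof of d):**

We first treat the uniform distribution. For $|c|\le\sigma$, the function $f_c$ has Lipschitz constant $\Lambda=\lambda+\sigma$ on $K_0$. Fix $k\ge2$, write $\delta=\delta_k$, and let $M,d,w,Y_t$ refer to $K=K_k$. Define

$$Z(c)=\{z\in\operatorname{int}K:\ d(z)\ge\delta/2,\ f_c(z)\le v(c)+17\Lambda\delta\},\qquad X_k(c)=\int_{Z(c)}w .$$

*Reduction to an integral.* Run the algorithm on $f_c$, and let $x$ be the centre of a simplex in $\mathcal S_k$. The function $H=f_c-v(c)+\Lambda\delta$ is concave and nonnegative on $K$. The point $x$ lies in a simplex retained in step $k-1$, so (3) gives $H(x)\le17\Lambda\delta$. For $z\in x+\alpha M(x)$, Lemma 1 and $\alpha\le1/17$ give

$$H(z)\le18\Lambda\delta,\qquad M(z)\supset(1-\alpha)\delta W,\qquad w(z)\ge(1+\alpha)^{-n}w(x).$$

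Hence $x+\alpha M(x)\subset Z(c)$, and the integral of $w$ over $x+\alpha M(x)$ is at least $(\alpha/(1+\alpha))^n$. By rule k.1 and Lemma 3b), these sets are disjoint for different simplices of $\mathcal S_k$. Therefore

$$|\mathcal S_k|\le CX_k(c).\tag{4}$$

*A bound for every $c$.* In the sums below, $t$ runs through $\delta/2,\delta,2\delta,\dots$. The corresponding layers $Y_t$ cover $Z(c)$. By the Cauchy–Schwarz inequality, Lemma 6 with $\rho=R$, and $n\ge2$,

$$X_k(c)\le\sum_t(\operatorname{vol}Y_t)^{1/2}\Big(\int_{Y_t}w^2\Big)^{1/2}\le C\sum_t(R/t)^{(n-1)/2}\le C(R/\delta)^{(n-1)/2}.\tag{5}$$

*A bound for the mean.* We show that on average $R$ can be replaced in (5) by $\rho=\Lambda\delta/\sigma$. Let $p(z)$ be the probability that $z\in Z(c)$. For $y\in\mathbb R^n$ put

$$G(y,c)=c^Ty-v(c)-\min_{|b|\le\sigma}\big(b^Ty-v(b)\big).$$

For $z\in K$ and $|b|\le\sigma$ we have $f_b(z)\ge v(b)-\Lambda\delta$, that is, $b^Tz-v(b)\ge-f(z)-\Lambda\delta$. So $z\in Z(c)$ implies

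$$G(z,c)\le f_c(z)-v(c)+\Lambda\delta\le18\Lambda\delta .$$

As $G(\cdot,c)$ is $2\sigma$-Lipschitz, it also implies $G(y,c)\le20\Lambda\delta$ for all $y\in z+\rho B$.

Let $m$ be the function of Lemma 5 for $\Gamma=\sigma B$, $u=-v$ and $\eta=20\Lambda\delta=20\sigma\rho$. We have shown that

$$p(z)\le\frac{m(y)}{\operatorname{vol}(\sigma B)}\qquad\text{whenever }|y-z|\le\rho .$$

Square this inequality, average over $y\in z+\rho B$, and integrate over $z\in Y_t$. Fubini's theorem, Lemma 6a) and Lemma 5 give

$$\int_{Y_t}p^2\le\int_{\mathbb R^n}\frac{\operatorname{vol}(Y_t\cap(y+\rho B))}{\operatorname{vol}(\rho B)}\,\frac{m(y)^2}{\operatorname{vol}(\sigma B)^2}\,dy\le C\,\frac t\rho\,\frac{\eta^n}{\sigma^n}\le Ct\rho^{n-1}.$$

With the Cauchy–Schwarz inequality and Lemma 6b) we obtain

$$\mathbb EX_k=\sum_t\int_{Y_t}pw\le C\sum_t(\rho/t)^{(n-1)/2}\le C(\Lambda/\sigma)^{(n-1)/2}.\tag{6}$$

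This bound does not depend on $k$.

*Summation over the steps.* By a), a step $k\ge2$ is carried out only if $4\Lambda\delta_k>\varepsilon$. For the steps with $\delta_k\ge\sigma R/\Lambda$, the bounds (5) form a geometric progression with sum at most $C(\Lambda/\sigma)^{(n-1)/2}$. The other steps satisfy

$$\frac\varepsilon{4\Lambda}<\delta_k<\frac{\sigma R}\Lambda .$$

There are at most $C\log(2+\sigma R/\varepsilon)$ such indices, and we apply (6) to each. Together with (2) and (4), this proves d) for the uniform distribution.

A normal vector with mean $0$ and covariance $\sigma^2I$ has the distribution of $\sigma sU$. Here $U$ is uniform in $B$, and $s>0$ is independent of $U$ with density proportional to $s^{n+1}e^{-s^2/2}$. Replacing $\sigma$ by $\sigma s$ multiplies the bound just proved by at most $(1+1/s)^{(n-1)/2}(1+s)$. The mean of this factor is finite and depends only on $n$, which proves the normal case.

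**Proof of e):**

It suffices to consider $c\in\sigma B$ for each positive integer $\sigma$. By (6), the series

$$\sum_{j\ge1}\frac1{j^22^j}\sum_{k=2}^{2^j}X_k(c)$$

has finite mean, so it converges for almost every $c$. For such $c$ we have $\sum_{k=2}^lX_k(c)=O(l\log^2l)$ as $l\to\infty$. By a), only $O(\log(1/\varepsilon))$ steps are carried out. The first assertion now follows from (2) and (4).

The second assertion rests on the known fact that quadratic growth is generic under linear perturbations; we include the argument. The function $v$ is concave and Lipschitz on $\mathbb R^n$. By Alexandrov's theorem, it has a second-order Taylor expansion at almost every $c$. Fix such a $c$ and put $\bar x=\nabla v(c)$. There is a $\kappa>0$ with

$$v(c+b)\ge v(c)+b^T\bar x-\tfrac\kappa2|b|^2\qquad\text{for all }b\in\mathbb R^n .$$

For $x\in D$ we have $f_c(x)+b^Tx\ge v(c+b)$. The choice $b=(\bar x-x)/\kappa$ gives $f_c(x)-v(c)\ge|x-\bar x|^2/(2\kappa)$. Thus $\bar x$ is the only minimizer, and a) gives $|x^k-\bar x|^2\le4\kappa\Lambda\delta_k$.

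**Proof of f):**

Let $f(x)=-\frac\lambda4|x|^2$ and $0<|c|\le\sigma$. The minimizer of $f_c$ on $B$ is $\bar x=-c/|c|$, and

$$f_c(y)-v(c)=\tfrac12|c|\,|y-\bar x|^2\qquad\text{for }|y|=1 .$$

Put $\kappa=4\sqrt{\sigma/\lambda}\le\frac14$. For every $\theta\in\{1,\frac14,\frac1{16},\dots\}$ with $\sigma\theta^2\ge\varepsilon$, consider the zone

$$\{y:\ |y|=1,\ \theta\le|y-\bar x|\le2\theta\}.$$

Choose in it a maximal set of points with mutual distances greater than $2\kappa\theta$. The zone has area at least $\theta^{n-1}/C$, so this set has at least $\kappa^{1-n}/C$ points.

Assign to each chosen point the ball $B_y=y+\kappa\theta B$. Balls from the same zone are disjoint. So are balls from different zones, because $(2+\kappa)/4<1-\kappa$. There are $1+\lfloor\log_{16}(\sigma/\varepsilon)\rfloor$ zones, so the number of balls is at least

$$C^{-1}(\lambda/\sigma)^{(n-1)/2}\log(2+\sigma/\varepsilon).$$

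For each ball define

$$f^y(x)=\min\Big\{f(x),\ f(x)+\tfrac\lambda4\big(|x-y|^2-\kappa^2\theta^2\big)\Big\}.$$

The second function in the minimum is affine with gradient $-\frac\lambda2y$. Hence $f^y$ is concave and $\lambda$-Lipschitz on $2B$, and it equals $f$ outside the closed ball $B_y$. Furthermore,

$$f^y(y)+c^Ty\le v(c)+2\sigma\theta^2-4\sigma\theta^2\le v(c)-2\varepsilon .$$

Every $\varepsilon$-solution for $f^y(x)+c^Tx$ therefore lies in $B_y$. On the input $f^y$, the method must query a point of $B_y$ with probability at least $2/3$.

For the same random choices, the runs on $f$ and $f^y$ make the same queries up to and including the first one in $B_y$. So the run on $f$ also queries $B_y$ with probability at least $2/3$. Summing over the disjoint balls proves f). ∎

Finally we show that d) and e) fail for the original algorithm.

**Example:**

Let $n=2$, $D=B$ and $f(x)=\min\{0,1-|x|\}$. Apply the algorithm of [1] to $f_c$, starting from an enclosing right isosceles triangle whose legs are parallel to the axes. Suppose that $c$ lies on neither axis and on neither diagonal. Then there is a constant $a(c)>0$ such that, for all small $\varepsilon$, at least $a(c)\varepsilon^{-1/2}$ steps are needed to raise the lower bound to $v(c)-\varepsilon$.

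**Proof:**

We have $v(c)=-|c|$, attained at $\bar x=-c/|c|$. On the arc

$$I=\big\{x:\ |x|=1,\ |x-\bar x|\le\sqrt{2\varepsilon/|c|}\big\}$$

we have $c^Tx\le v(c)+\varepsilon$. Longest-edge bisection produces only edges parallel to the axes or the diagonals. Hence there is a $\kappa>0$, depending only on $c$, such that for small $\varepsilon$ we have $|x^Tb|\ge\kappa|b|$ for all $x\in I$ and all edge vectors $b$.

Suppose that the lower bound after $k$ steps is at least $v(c)-\varepsilon$. Let $x\in I$ lie in a triangle of the current partition with vertices $x_1,x_2,x_3$, and let $t_i$ be its barycentric coordinates. Then $\sum_it_if(x_i)+c^Tx\ge v(c)-\varepsilon$, so $\sum_it_if(x_i)\ge-2\varepsilon$.

Put $h_i=x^T(x_i-x)$. We have $f(x_i)\le-\max\{h_i,0\}$ and $\sum_it_ih_i=0$, whence $\sum_it_i|h_i|\le4\varepsilon$. Number the vertices so that $|h_1|$ is least. Then $\kappa|x_i-x_1|\le|h_i-h_1|\le2|h_i|$, and

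$$|x-x_1|\le\sum_it_i|x_i-x_1|\le8\varepsilon/\kappa .$$

The partition has at most $k+3$ vertices. Thus $I$, whose length is at least $\sqrt{\varepsilon/|c|}$, is covered by $k+3$ discs of radius $8\varepsilon/\kappa$. The assertion follows. ∎
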